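# Strictly Monotone Supported Trust Region Optimization for Offline Reinforcement Learning without Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning has to improve a policy that it cannot test. With function approximation, the existing per-step guarantees allow every update to lose return, by an amount that grows with the concentrability of the iterates. We propose Calibrated Supported Trust Region optimization (CSTR), which moves through stationary policies in the support of the behavior policy, with any prescribed trust region radius. We show that, with finite data and a general approximately realizable function class, every step of CSTR strictly increases the true return with high probability. No concentrability is assumed. If the class is also Bellman complete, the last iterate competes with every supported policy $\pi$ at rate $\tilde O(\sqrt{C^\pi\log|\mathcal F|/n})$, up to horizon factors and approximation error. Here $C^\pi$ measures the coverage of $\pi$ alone.

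## 1 Introduction

Offline Reinforcement Learning (RL) searches for a good policy using only logged data. The learner never sees the consequences of its own updates, so an error in the estimated values can be exploited for many iterations without being noticed.

Supported Trust Region optimization (STR; Mao et al., 2023) limits this risk by taking small multiplicative steps inside the support of the behavior policy $\beta$. With an exact tabular $Q$, its authors prove strict improvement at each step. With sampling and approximation error, their main theorem is weaker in three respects:

- A step may lose return, and the losses may accumulate.
- Every iterate is assumed to be covered by the data.
- There is no optimality guarantee for the final policy.

On the other hand, pessimistic algorithms (Xie et al., 2021; Cheng et al., 2022; Zhu et al., 2023) need coverage only of a comparator. They control their final output, which may still fall below $\beta$ by a statistical error. They give no guarantee between consecutive iterates. Knowing a good final policy does not close this gap, because the straight line from $\beta$ to a better policy can pass through worse ones.

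In this paper we remove all three weaknesses. CSTR keeps the update form of STR and changes how its exponent is chosen. The starting observation is that return is linear along a segment of occupancy measures. The stationary policies on such a segment depend on a density ratio, which need not be learnable. We show that a surrogate ratio, calibrated against the value function class, is enough. It gives a curve of policies whose return is certified to be nearly linear. The curve is analytic, so the certificate also controls its slope. This makes even arbitrarily small steps improvements.

Theorem 4.7 states the result. To our knowledge, it is the first guarantee under general function approximation in which every stationary trust region update improves the true return and the last iterate competes with every covered policy. For a constant radius, the final error has the order obtained by Xie et al. (2021) without any monotonicity requirement, up to logarithms. Like their information-theoretic algorithm, CSTR is not computationally efficient.

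## 2 Preliminaries

**RL.** Consider an MDP $(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ with $\gamma\in(0,1)$. The spaces are finite, and no bound depends on their sizes. Rewards lie in $[0,R_{\max}]$ and have mean $R(s,a)$. Put $V_{\max}=R_{\max}/(1-\gamma)$.

All policies are stationary and Markov. We write $\eta(\pi)$ for the expected discounted return and $Q^\pi$ for the action-value function. We also write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$, $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$, and $\mathcal T^\pi f=R+\gamma Pf(\cdot,\pi)$. The normalized discounted occupancies satisfy $\rho^\pi(s,a)=d^\pi(s)\pi(a|s)$ and

$$d^\pi(s')=(1-\gamma)d_0(s')+\gamma\sum_{s,a}\rho^\pi(s,a)P(s'|s,a).\tag{1}$$

Wherever $V_{\max}$ is not displayed, rewards are scaled so that $V_{\max}=1$.

**Offline RL.** The dataset $\mathcal D$ has $4n$ independent tuples $z=(s,a,r,s')$ with $(s,a)\sim\rho^\beta$, where $n\ge3$. We split it into equal parts $\mathcal D_1,\dots,\mathcal D_4$. As in the analysis of STR, $\beta$ is known. The learner does not know $P$, $R$, $d_0$ or $d^\beta$. It is given a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,V_{\max}]$.

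Let $\Pi$ be the set of all policies supported within $\beta$. We discard the states and state-action pairs that have zero mass under $\rho^\beta$, since no policy in $\Pi$ visits them. An unmarked $\mathbb E$ is over one tuple, and $\|g\|^2=\mathbb E[g(s,a)^2]$. By Jensen's inequality and (1),

$$\|\gamma Pv\|^2\le\mathbb E[(\gamma v(s'))^2]\le\|v\|^2.\tag{2}$$

For $\pi\in\Pi$, define its weight, coverage and gain by

$$u^\pi=\rho^\pi/\rho^\beta,\qquad C^\pi=\|u^\pi\|^2,\qquad G(\pi)=(1-\gamma)\big(\eta(\pi)-\eta(\beta)\big).$$

Note that $1\le C^\pi\le\|u^\pi\|_\infty$. We write $\iota=\log(n|\mathcal F|/\delta)$, and $O(\cdot)$ hides only absolute constants.

## 3 A Lagrangian Framework for Supported Updates

This section recalls the guarantee of STR, explains its limits, and sets up the identities behind CSTR. All proofs are in Appendix B.

STR starts from $\pi_1=\beta$ and iterates

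$$\pi_{i+1}(a|s)\propto\pi_i(a|s)\exp\big(\alpha\hat Q_i(s,a)/V_{\max}\big),\qquad \hat Q_i\in[0,V_{\max}],\tag{3}$$

where $\hat Q_i$ comes from $K$ rounds of Fitted Q Evaluation (FQE). Assume approximate completeness, and assume that the time-step occupancies of every iterate are at most $C\rho^\beta$. Theorem 4.11 of Mao et al. (2023) then bounds $\eta(\pi_{i+1})-\eta(\pi_i)$ below by a nonnegative KL term minus

$$\frac{2\alpha}{1-\gamma}\Big(\frac{\gamma\epsilon^{\pi_{i+1}}}{1-\gamma}+\frac{1-\gamma^K}{1-\gamma}\sqrt{C\epsilon_{gb}}+\gamma^KV_{\max}\Big).\tag{4}$$

Here $\epsilon^{\pi_{i+1}}$ is the largest absolute expected advantage over states, and $\epsilon_{gb}$ is the squared regression error.

**Table 1.** Guarantees for offline policy improvement.

| Method | Value functions | Coverage needed | Each step | Final policy |
|---|---|---|---|---|
| STR, Theorem 4.6 | exact, tabular | infinite data | improves | optimal in $\Pi$ |
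| STR, Theorem 4.11 | general | every iterate | may lose (4) | no guarantee |
| Pessimistic methods | general | comparator | no guarantee | competes with covered policies |
| **CSTR** | general | comparator, and only for the last column | **strictly improves** | competes with covered policies |

Two natural approaches fail to give the last row.

**The FQE exponent can lose at every step.** Take one state and $R_{\max}=1$. Action $a_1$ pays $1/2$. Action $a_2$ pays a Bernoulli$(1/4)$ reward, and $\beta(a_2)=1/|\mathcal D|$. With probability at least $1/(4e)$, action $a_2$ appears exactly once and pays $1$. Tabular FQE then prefers $a_2$ by $1/2$ in every iteration. STR loses at each step, and its total loss tends to $(1-1/|\mathcal D|)V_{\max}/4$. Yet the optimal policy has $C^\pi\le2$.

**Interpolating towards a better policy can lose.** Suppose two successive binary choices pay $1$ if both are one, $1/2$ if both are zero, and $0$ otherwise. Choosing one with probability $q$ earns a multiple of $q^2+(1-q)^2/2$. Starting from $q=0.1$, this decreases until $q=1/3$, although $q=1$ is optimal.

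The mixing rate therefore has to depend on the state. For a weight function $u\ge0$, define

$$\ell(u,\pi,f;z)=(u(s,a)-1)\big(r+\gamma f(s',\pi)-f(s,a)\big)+f(s,\pi)-f(s,\beta),$$

and let $L(u,\pi,f)=\mathbb E\,\ell(u,\pi,f;z)$. This is the Lagrangian of marginalized importance sampling (Uehara et al., 2020), taken relative to $\beta$. The weight $u$ sends into state $s'$ the relative mass

$$\omega_u(s')=\frac{(1-\gamma)d_0(s')+\gamma\sum_{s,a}\rho^\beta(s,a)u(s,a)P(s'|s,a)}{d^\beta(s')}.$$

**Lemma 3.1.** *For $\pi\in\Pi$, $u\ge0$ and any $f$,*

$$L(u,\pi,f)=\mathbb E[(u-1)(\mathcal T^\pi f-f)]+\mathbb E[f(s,\pi)-f(s,\beta)]\tag{5}$$

$$\phantom{L(u,\pi,f)}=\mathbb E[u(R-f)-R]+\mathbb E[\omega_u(s)f(s,\pi)].\tag{6}$$

*Moreover, $L(u,\pi,Q^\pi)=L(u^\pi,\pi,f)=G(\pi)$, $\ \|\omega_u\|^2\le1+\|u\|^2$, and $0\le\omega_u\le\max\{1,\|u\|_\infty\}$.*

For a fixed $u$ and $t\in(0,1]$, put

$$m_t(\pi,f;z)=\tfrac1t\,\ell(1-t+tu,\pi,f;z),\qquad M_t(\pi,f)=\mathbb E\,m_t(\pi,f;z).$$

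Both are affine in $\pi$, and $M_t(\pi,Q^\pi)=G(\pi)/t$. Given $\nu\in\Pi$ and $w:\mathcal S\to(0,\infty)$, define the curve

$$\pi^t_{w,\nu}(\cdot|s)=\big(1-q_t(w(s))\big)\beta(\cdot|s)+q_t(w(s))\,\nu(\cdot|s),\qquad q_t(w)=\frac{tw}{1-t+tw}.$$

**Lemma 3.2 (Curve identity).** *For every $f$ and $t\in(0,1]$,*

$$M_t(\pi^t_{w,\nu},f)=L(u,\nu,f)+\mathbb E\Big[(w-\omega_u)(1-q_t(w))\big(f(s,\nu)-f(s,\beta)\big)\Big].\tag{7}$$

If $u=u^\nu$ and $w=\omega_u$, the gain along the curve is exactly $tG(\nu)$. The identity shows that $w$ need not be close to $\omega_u$. It is enough that their difference be nearly orthogonal to the test functions in (7).

## 4 Calibrated Supported Trust Region Optimization with Strict Policy Improvement

We use two assumptions. Only the first is needed for monotonicity.

**Assumption 4.1 (Approximate realizability).** For every $\pi\in\Pi$,
$$\min_{f\in\mathcal F}\mathbb E\big[\max_{a':\beta(a'|s)>0}(f-Q^\pi)(s,a')^2\big]\le\epsilon_{\rm real}.$$

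**Assumption 4.2 (Approximate completeness).** For every $\pi\in\Pi$ and $f\in\mathcal F$,
$$\min_{g\in\mathcal F}\|g-\mathcal T^\pi f\|^2\le\epsilon_{\rm complete}.$$

Assumption 4.2 is the completeness condition of STR, stated for $\Pi$ instead of the data-dependent iterates. The proofs use both assumptions only for policies that CSTR constructs.

If completeness holds with error $e$ in the supremum norm, iterating the contraction $\mathcal T^\pi$ gives Assumption 4.1 with $\epsilon_{\rm real}=e^2/(1-\gamma)^2$. In particular, exact completeness implies exact realizability. In general Assumption 4.1 is a separate condition. Xie et al. (2021) likewise add a realizability condition when they drop concentrability.

The algorithm takes a radius $\alpha\in(0,1]$ and uses

$$\varepsilon=c_0\log n\left(\sqrt{\frac{\iota\log n}{n}}+\frac{\sqrt{\epsilon_{\rm real}+\epsilon_{\rm complete}}}{V_{\max}}\right),\qquad \kappa=\min\Big\{\frac4\alpha,\ \frac{6\log(2n)}{\sqrt{1-\gamma}}\Big\},$$

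where $c_0\ge2$ is a sufficiently large absolute constant.

### 4.1 The Algorithm

**Tests and responses.** For $F:\mathcal S\times\mathcal A\to\mathbb R$, let $\nu_F$ minimize $F(s,\nu)$ at every state over policies with $\nu\le n\beta$. Ties are broken by a fixed rule.

Each test below contains a function $f\in\mathcal F$ and a sign $\sigma\in\{\pm1\}$. For a distribution $p$ on tests, put

$$f_p=\mathbb E_p[\sigma f],\qquad \nu_p=\nu_{f_p},\qquad g_p=\mathbb E_p[\sigma\mathcal T^{\nu_p}f].$$

Appendix B.2 builds estimates $\hat g_p$ of $g_p$, with values in $[-1,1]$, by least squares on $\mathcal D_1$.

Given scores $X_j(p;z)$, a rate $\lambda$ and samples $z_1,\dots,z_n$, Hedge (Freund & Schapire, 1997) produces

$$p_k(j)\propto\exp\Big(\lambda\sum_{l<k}X_j(p_l;z_l)\Big),\qquad k=1,\dots,n.$$

The next three stages are run for every *pair* $(y,\tau)$. Here $y\in\{0,1/n,\dots,1\}$ is a target gain, and $\tau\in[1/n,1]$ is a power of two.

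**Weight fitting.** The tests are the pairs $(f,\sigma)$. Define

$$u_p=(f_p-\hat g_p)_+/\tau,\qquad X_{f,\sigma}(p;z)=\sigma\big(\ell(u_p,\nu_p,f;z)-y\big).$$

Run Hedge on $\mathcal D_2$ with $\lambda=\tau/24$, and set $u=\frac1n\sum_ku_{p_k}$. Then $0\le u\le2/\tau$. From now on, $m_t$ and $M_t$ refer to this $u$.

**Curve calibration.** The tests are the triples $(f,\sigma,t)$ with $t\in T_\tau=\{\tau^3,2\tau^3,\dots,1\}$. For each state let

$$\phi_{p,s}(w)=\mathbb E_p\Big[\sigma(1-q_t(w))\big(f(s,\nu_p)-f(s,\beta)\big)\Big]\in[-1,1].$$

Let $w_p(s)$ be the smallest solution in $[\tau,1/\tau]$ of

$$w=\max\{\tau,\,-\phi_{p,s}(w)/\tau\}.\tag{8}$$

A solution exists because the right side maps this interval continuously into itself. Equation (8) involves no unknown quantity. Run Hedge on $\mathcal D_3$ with $\lambda=\tau/24$ and scores

$$X_{f,\sigma,t}(p;z)=\sigma\big(m_t(\pi^t_{w_p,\nu_p},f;z)-y\big).$$

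Write $w_k=w_{p_k}$ and $\nu_k=\nu_{p_k}$ for this run. The calibrated curve is

$$\pi^t=\frac1n\sum_k\pi^t_{w_k,\nu_k}=\frac1n\sum_k\frac{\beta+xw_k\nu_k}{1+xw_k},\qquad x=\frac t{1-t},\tag{9}$$

where the second form applies for $t<1$. The average is taken state by state, so $\pi^t$ is stationary and Markov.

**Certification.** Put $B=3+u+\frac1n\sum_kw_k$, so that $3\le B\le6/\tau$. Define

$$\Xi=\max_{f\in\mathcal F,\,t\in T_\tau}|M_t(\pi^t,f)-y|+\tau\|B\|^2+\varepsilon^2/\tau.$$

Let $\hat\Xi$ be the same expression with expectations replaced by averages over $\mathcal D_4$. The certificate is $\xi=6\hat\Xi$. It always satisfies $\xi\ge54\tau\ge1/n$.

> **Algorithm 1: CSTR**
>
> 1. Fit the estimates $\hat g_p$.
> 2. For every pair $(y,\tau)$, compute the weight $u$, the curve $\pi^t$ and the certificate $\xi$.
> 3. Keep a pair that maximizes $y-9\kappa\xi$.
> 4. Set $t_1=0$ and $\frac{t_i}{1-t_i}=\frac{\alpha}{2n^2}e^{(i-2)\alpha/2}$ for $i\ge2$.
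> 5. Start from $\pi_1=\beta$. While $(1-t_{i+1})y\ge4\kappa\xi$, move from $\pi_i$ to $\pi_{i+1}=\pi^{t_{i+1}}$. Call the last iterate $\pi_N$.

### 4.2 Theory of CSTR with a Realizable Class

The first property holds for every dataset.

**Proposition 4.3 (Trust region).** *Every iterate has the same support as $\beta$, and*

$$e^{-\alpha/2}\le\frac{\pi_{i+1}(a|s)}{\pi_i(a|s)}\le e^{\alpha/2},\qquad N\le2+\frac2\alpha\log\frac{2n^3}\alpha.$$

Each step is therefore exactly of the form (3), with $\hat Q_i=V_{\max}\big(\frac12+\frac1\alpha\log\frac{\pi_{i+1}}{\pi_i}\big)\in[0,V_{\max}]$. This exponent is not an estimate of $Q^{\pi_i}$.

The certificate is valid whether or not the earlier stages succeeded.

**Proposition 4.4 (Nearly linear return).** *Under Assumption 4.1, with probability at least $1-\delta/4$, every pair satisfies $\xi\le9\Xi$ and*

$$|G(\pi^t)-ty|\le t\xi\qquad\text{for all }t\in(0,1).\tag{10}$$

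The error in (10) is proportional to $t$, which protects the first steps away from $\beta$. A later step can be much smaller than this error, so we also need to control the slope.

**Proposition 4.5 (From values to slopes).** *Suppose (10) holds. Let $h(\theta)=G(\pi^t)/t$, where $t/(1-t)=e^\theta$. Then*

$$|h'(\theta)|\le\frac{6\log(2n)}{\sqrt{1-\gamma}}\,\xi\qquad\text{for all }\theta\in\mathbb R.$$

### 4.3 Theory of CSTR with a Complete Class

Completeness ensures that each covered comparator has a pair with a small certificate.

**Proposition 4.6 (A good pair exists).** *Under Assumption 4.2, the following holds with probability at least $1-3\delta/4$. For every $\pi\in\Pi$ with $G(\pi)\ge0$ and $\sqrt{C^\pi}\varepsilon\le1$, some pair has $y\ge G(\pi)-1/n$ and $\Xi=O(\sqrt{C^\pi}\varepsilon)$.*

We can now state the main result.

**Theorem 4.7 (Strict policy improvement for each step, without concentrability).** *Let $\alpha\in(0,1]$, and suppose Assumption 4.1 holds. The iterates of CSTR satisfy Proposition 4.3. With probability at least $1-\delta$, they also satisfy the following.*

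*(a) Every step strictly improves the true return. For all $i<N$,*

$$\eta(\pi_{i+1})-\eta(\pi_i)\ \ge\ \tfrac25\,(t_{i+1}-t_i)\big(\eta(\pi_N)-\eta(\beta)\big)\ >\ 0.$$

*(b) If Assumption 4.2 also holds, then simultaneously for all $\pi\in\Pi$,*

$$\eta(\pi)-\eta(\pi_N)\ \le\ O\Big(\kappa\,\frac{V_{\max}}{1-\gamma}\sqrt{C^\pi}\,\varepsilon\Big).$$

Part (a) removes the whole loss term (4) together with the concentrability assumption. Part (b) shows that this is not achieved by stopping early. In particular, CSTR stays at $\beta$ only if $\beta$ already meets the bound in (b). The optimal support-constrained policy is an admissible comparator.

For constant $\alpha$ and no approximation error, the bound in (b) is

$$\tilde O\Big(\frac{V_{\max}}{1-\gamma}\sqrt{\frac{C^\pi\log(|\mathcal F|/\delta)}{n}}\Big),$$

and it is reached in $O(\log n)$ steps. The order $\sqrt{C^\pi/n}$ is unavoidable already in bandits (Rashidinejad et al., 2021). However small $\alpha$ is, the additional factor is at most $O(\log n/\sqrt{1-\gamma})$.

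*Remark 4.8.* Suppose $P$ and $R$ are linear in an unknown $d$-dimensional feature map from a finite set $\Phi$. For each feature map, take a supremum-norm $V_{\max}/n$-net of the linear functions with values in $[0,V_{\max}]$. Let $\mathcal F$ be the union of these nets. Both assumptions hold with error $V_{\max}^2/n^2$, and $\log|\mathcal F|=O(d\log n+\log|\Phi|)$. Thus the theorem is informative even when no state appears twice in the data.

## 5 Conclusion

We showed that supported trust region updates can strictly improve the true return at every step, with finite data, general function approximation and no concentrability assumption. Under completeness, the same sequence ends at a policy that competes with every covered policy.

The result is statistical. CSTR enumerates $\mathcal F$ and tuples of its elements, and it needs $\beta$ and upper bounds on the approximation errors. We do not know whether the factor $1/\sqrt{1-\gamma}$ for very small radii is necessary.

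## A Related Works

**Offline RL.** Xie et al. (2021) obtain error $O\big(\frac{V_{\max}}{1-\gamma}\sqrt{C\log(|\mathcal F||\Pi_0|/\delta)/n}\big)$ against covered members of a policy class $\Pi_0$, under realizability and completeness. They allow any data distribution, and their coverage coefficient adapts to $\mathcal F$. In these two respects their result is more general than Theorem 4.7(b). Cheng et al. (2022) make the objective relative to $\beta$, Zhu et al. (2023) use importance weights and $L_2$ coverage, and Li, Zhang and Jiang (2026) treat parametric actors. These guarantees concern the output policy, often a mixture over whole trajectories. Such mixtures make return linear automatically, but they are not Markov policies of the form (3).

**Trust Region and Safe Policy Improvement.** Per-step bounds go back to Kakade and Langford (2002) and Schulman et al. (2015). The closest work is Mao et al. (2023), whose setting and update form we adopt. Inexact mirror descent is monotone up to an error floor (Xiao, 2022; Alfano et al., 2023). Vaswani et al. (2023) obtain improvement when the critic error is small enough. The offline bound of Choi et al. (2026) also retains an additive critic error. Thomas et al. (2015) test candidate policies by importance sampling, and Laroche et al. (2019) obtain approximate safety over a baseline from tabular counts.

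**Techniques.** Several ingredients are borrowed.

- The correspondence between occupancies and stationary policies is classical (Puterman, 1994).
- Lemma 3.1 is a form of the double robustness in Uehara et al. (2020).
- Matching moments with Hedge follows Syed and Schapire (2007).
- The fixed point (8) uses the idea of defensive forecasting (Vovk et al., 2005). Its goal resembles multicalibration (Hébert-Johnson et al., 2018).
- Li and Jiang (2026) certify the value of one target policy under realizability from matching losses and weight norms. Proposition 4.4 is a certificate of that kind for a whole curve.
- Appendix B.2 uses antithetic multilevel differences, as in Giles and Goda (2019).
- Proposition 4.5 uses Hadamard's three-lines theorem.

## B Proofs

### B.1 Identities and Concentration

**Proof of Lemma 3.1.** Conditioning on $(s,a)$ gives (5). By (1) for $\beta$ and the definition of $\omega_u$, every $v:\mathcal S\to\mathbb R$ satisfies

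$$\mathbb E[v(s)+\gamma(u-1)v(s')]=\mathbb E[\omega_u(s)v(s)].$$

Taking $v=f(\cdot,\pi)$ and using $\mathbb Ef(s,\beta)=\mathbb Ef(s,a)$ gives (6).

By (1), $\omega_{u^\pi}=d^\pi/d^\beta$. So (6) gives $L(u^\pi,\pi,f)=\mathbb E[u^\pi R-R]=G(\pi)$. By (5), $L(u,\pi,Q^\pi)$ does not depend on $u$, so it also equals $G(\pi)$.

Finally, $\omega_u(s')$ is a weighted average of $1$ and values of $u$. This gives the pointwise bound. Jensen's inequality gives $\|\omega_u\|^2\le1-\gamma+\gamma\|u\|^2$. ∎

**Proof of Lemma 3.2.** Write $\pi=\pi^t_{w,\nu}$, $q=q_t(w(s))$ and $\Delta=f(s,\nu)-f(s,\beta)$. Since $L$ is affine in the weight,

$$M_t(\pi,f)=\tfrac{1-t}tL(1,\pi,f)+L(u,\pi,f).$$

By (5), $L(1,\pi,f)=\mathbb E[q\Delta]$. By (6), $L(u,\pi,f)=L(u,\nu,f)-\mathbb E[\omega_u(1-q)\Delta]$. Now use $\frac{1-t}tq=w(1-q)$. ∎

The next three lemmas are standard. We include their short proofs.

**Lemma B.1.** *Let $X_1,\dots,X_n$ be adapted, with $|X_k|\le1/\lambda$. With probability at least $1-\delta$,*

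$$\sum_k(X_k-\mathbb E_{k-1}X_k)\le\lambda\sum_k\mathbb E_{k-1}X_k^2+\frac{\log(1/\delta)}\lambda.$$

*Proof.* For $|x|\le1$ we have $e^x\le1+x+x^2$. Hence the running product of $\exp(\lambda X_k-\lambda\mathbb E_{k-1}X_k-\lambda^2\mathbb E_{k-1}X_k^2)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma B.2 (Least squares).** *Let a target $Y$ and the functions in a finite class $\mathcal H$ take values in $[0,b]$. Let $g^*=\mathbb E[Y|s,a]$. With probability at least $1-\delta$, the least squares fit $\hat g$ from $n$ samples satisfies*

$$\|\hat g-g^*\|^2\le3\min_{g\in\mathcal H}\|g-g^*\|^2+32b^2\log(2|\mathcal H|/\delta)/n.$$

*Proof.* The variable $X=(g-Y)^2-(g^*-Y)^2$ has $|X|\le b^2$, $\mathbb EX=\|g-g^*\|^2$ and $\mathbb EX^2\le4b^2\mathbb EX$. Apply Lemma B.1 to $\pm X$ with $\lambda=1/(8b^2)$. For every $g$, the sample mean of $X$ is then within $\frac12\mathbb EX+8b^2\log(2|\mathcal H|/\delta)/n$ of $\mathbb EX$. Comparing $\hat g$ with the best $g$ gives the claim. ∎

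**Lemma B.3 (Hedge).** *Let $J$ be the set of tests. Suppose $|X_j(p;z)|\le B_p(z)\le1/\lambda$, and put $x_j(p)=\mathbb EX_j(p;z)$. With probability at least $1-\delta$,*

$$\max_j\frac1n\sum_kx_j(p_k)\le\frac1n\sum_k\Big(\langle p_k,x(p_k)\rangle+2\lambda\mathbb EB_{p_k}^2\Big)+\frac{2\log(2|J|/\delta)}{\lambda n}.$$

*Proof.* Let $W_k=\sum_j\exp(\lambda\sum_{l\le k}X_j(p_l;z_l))$ and $a_k=\lambda\langle p_k,x(p_k)\rangle+\lambda^2\mathbb EB_{p_k}^2$. Then $W_0=|J|$ and $\mathbb E_{k-1}[W_k/W_{k-1}]\le e^{a_k}$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\lambda\max_j\sum_kX_j(p_k;z_k)\le\log W_n\le\sum_ka_k+\log(2|J|/\delta).$$

Apply Lemma B.1 to each sequence $-X_j(p_k;z_k)$ with failure probability $\delta/(2|J|)$, and combine the two bounds. ∎

### B.2 Estimating the Backups

We first define $\hat g_p$. Write $v_F(s)=F(s,\nu_F)$. Let $K$ be the power of two in $[n,2n)$, and put $b_k=\sqrt{2\log(4n^2)/k}$.

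For a test $j=(f,\sigma)$, fit $r+\gamma f(s',\nu_{\sigma f})$ over $\mathcal F$ by least squares. Let $\hat g_j$ be $\sigma$ times this fit.

Now let $k\in\{1,2,4,\dots,K/2\}$, and let $\mathbf j=((f_l,\sigma_l))_{l\le2k}$ be a tuple of tests. Let $F'$ and $F''$ be the averages of $\sigma_lf_l$ over its two halves. Put

$$F=\tfrac12(F'+F''),\qquad D_{\mathbf j}=v_F-\tfrac12v_{F'}-\tfrac12v_{F''}.$$

Since $v_F(s)$ is concave and $1$-Lipschitz in $F(s,\cdot)$ for the supremum norm, $0\le D_{\mathbf j}\le1$. Let $\mathcal H_k$ consist of the averages of $2k$ elements of $\mathcal F-\mathcal F$, clipped to $[0,b_k]$. Let $\hat g_{\mathbf j}$ be the least squares fit of $\gamma\min\{D_{\mathbf j}(s'),b_k\}$ over $\mathcal H_k$. All fits use $\mathcal D_1$. Finally, set

$$\hat g_p=\operatorname{clip}_{[-1,1]}\Big(\mathbb E_{j\sim p}\,\hat g_j+\sum_k\mathbb E_{\mathbf j\sim p^{2k}}\,\hat g_{\mathbf j}\Big).$$

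**Lemma B.4.** *Under Assumption 4.2, with probability at least $1-\delta/4$, we have $\|\hat g_p-g_p\|\le\varepsilon$ for all $p$.*

*Proof.* Let $F_K$ be the average of $K$ independent draws of $\sigma f$ from $p$. Since $g_p=\mathbb E_p[\sigma]R+\gamma Pv_{f_p}$, telescoping over $k$ gives

$$g_p=\mathbb E_p[\sigma\mathcal T^{\nu_{\sigma f}}f]+\sum_k\mathbb E_{\mathbf j\sim p^{2k}}[\gamma PD_{\mathbf j}]+\gamma P\big(v_{f_p}-\mathbb E_{p^K}v_{F_K}\big).\tag{11}$$

*Truncation errors.* Let $F_1,F_2$ take values in $[-1,1]$, and let $b>0$. The constraint $\nu\le n\beta$ gives

$$|v_{F_1}(s)-v_{F_2}(s)|\le b+2n\,\beta\big(\{a:|F_1-F_2|(s,a)>b\}\,\big|\,s\big).$$

At each $(s,a)$, Hoeffding's inequality bounds the probability of $|F_K-f_p|>b_K$ by $2e^{-Kb_K^2/2}=1/(2n^2)$. So the last term of (11) is at most $b_K+1/n$ in absolute value.

Similarly, $|F-F'|=|F-F''|$ exceeds $b_k$ with probability at most $2e^{-kb_k^2}\le1/(2n^2)$. Hence $(D_{\mathbf j}(s)-b_k)_+$ lies in $[0,1]$ and has mean at most $1/n$ over $\mathbf j$. Therefore $e_{\mathbf j}=\|(D_{\mathbf j}-b_k)_+\|$ satisfies $\mathbb E_{\mathbf j}e_{\mathbf j}\le n^{-1/2}$ for every $p$.

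*Regression errors.* Let $\nu^{(l)}=\nu_{F'}$ for $l\le k$, and $\nu^{(l)}=\nu_{F''}$ otherwise. Then

$$\gamma PD_{\mathbf j}=\frac1{2k}\sum_l\sigma_l\big(\mathcal T^{\nu_F}f_l-\mathcal T^{\nu^{(l)}}f_l\big).$$

By completeness, this is within $2\sqrt{\epsilon_{\rm complete}}$ of an average of $2k$ elements of $\mathcal F-\mathcal F$. By (2), it is within $e_{\mathbf j}$ of the conditional mean of the regression target. That mean lies in $[0,b_k]$, so clipping cannot increase the distance to it.

There are $(2|\mathcal F|)^{2k}$ tuples at level $k$, and $|\mathcal H_k|\le|\mathcal F|^{4k}$. Lemma B.2 and a union bound over all tuples and levels give

$$\|\hat g_{\mathbf j}-\gamma PD_{\mathbf j}\|=O\big(\sqrt{\epsilon_{\rm complete}}+e_{\mathbf j}+b_k\sqrt{k\iota/n}\big).$$

In the same way, $\|\hat g_j-\sigma\mathcal T^{\nu_{\sigma f}}f\|=O(\sqrt{\epsilon_{\rm complete}}+\sqrt{\iota/n})$. These events do not involve $p$.

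Since $b_k\sqrt k=O(\sqrt{\log n})$, each of the $O(\log n)$ terms of (11) contributes an error $O(\sqrt{\epsilon_{\rm complete}}+\sqrt{\iota\log n/n})$. The final clipping cannot increase the error, because $|g_p|\le1$. The claim follows for large enough $c_0$. ∎

### B.3 Proof of Proposition 4.3

Consider the fractions in (9), and put $x_i=t_i/(1-t_i)$. Multiplying $x$ by $e^{\alpha/2}$ multiplies each numerator and each denominator by a factor in $[1,e^{\alpha/2}]$. The same holds for the move from $x_1=0$ to $x_2=\alpha/(2n^2)$, because $w_k\le n$ and $\nu_k\le n\beta$. This proves the ratio bound and the equality of supports.

If $N\ge2$, then $1+x_N\le y/(4\kappa\xi)\le n$. The definition of $x_N$ now gives the bound on $N$. ∎

### B.4 Proof of Proposition 4.4

Condition on $\mathcal D_1,\mathcal D_2,\mathcal D_3$. By definition,

$$m_t(\pi,f;z)=(u-1)\big(r+\gamma f(s',\pi)-f(s,a)\big)+\tfrac1t\big(f(s,\pi)-f(s,\beta)\big).\tag{12}$$

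Since $q_t(w)/t\le\max\{1,w\}$, every $f\in\mathcal F$ satisfies

$$|m_t(\pi^t_{w,\nu},f;z)-y|\le3+u+w.\tag{13}$$

Averaging gives $|m_t(\pi^t,f;z)-y|\le B\le6/\tau$.

*Sampling error.* Apply Lemma B.1 to $\pm(m_t-y)$ with $\lambda=\tau/6$, and to $\pm\tau B^2$ with $\lambda=\tau/108$. Take a union bound over all pairs, all $f$, and the at most $n^3$ points of $T_\tau$. With probability at least $1-\delta/4$,

$$|\hat\Xi-\Xi|\le\big(\tfrac16+\tfrac13\big)\tau\|B\|^2+O\big(\iota/(\tau n)\big)\le\Xi/2,$$

provided $c_0$ is large enough. Hence $3\Xi\le\xi\le9\Xi$.

*Points between grid values.* For $w\in[\tau,1/\tau]$, we have $0\le\partial_tq_t(w)=w/(1-t+tw)^2\le1/\tau$. Also $|w_k-\omega_u|\le2/\tau$ by Lemma 3.1. So by (7), the map $t\mapsto M_t(\pi^t,f)$ is $2/\tau^2$-Lipschitz. Passing from $T_\tau$ to any $t\in(0,1)$ costs at most $2\tau\le\tau\|B\|^2$.

*Approximation error.* Fix $t$. Choose $f\in\mathcal F$ such that $\bar e(s)=\max_a|f-Q^{\pi^t}|(s,a)$ has $\|\bar e\|\le\varepsilon$. By (12),

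$$|m_t(\pi^t,Q^{\pi^t};z)-m_t(\pi^t,f;z)|\le B\big(\gamma\bar e(s')+3\bar e(s)\big).$$

By Cauchy–Schwarz and (2), the mean of the right side is at most $4\|B\|\varepsilon\le2\tau\|B\|^2+2\varepsilon^2/\tau$.

Since $M_t(\pi^t,Q^{\pi^t})=G(\pi^t)/t$, these bounds give $|G(\pi^t)/t-y|\le3\Xi\le\xi$. ∎

### B.5 Proof of Proposition 4.5

Put $\varrho=\sqrt{1-\gamma}$ and $c=\cos(\varrho/2)$, so that $c\ge1-(1-\gamma)/8$. For complex $\theta$ with $|\operatorname{Im}\theta|\le\varrho$, define $\pi_\theta$ by (9) with $x=e^\theta$. For $a\ge0$ and $|\varphi|\le\varrho$,

$$|1+ae^{\mathrm i\varphi}|\ge\operatorname{Re}\big(e^{-\mathrm i\varphi/2}+ae^{\mathrm i\varphi/2}\big)\ge c(1+a).\tag{14}$$

Thus $\pi_\theta$ is analytic on this strip, and $\sum_a|\pi_\theta(a|s)|\le1/c$.

The operator $A_\theta f=\gamma Pf(\cdot,\pi_\theta)$ has supremum norm at most $\gamma/c<1$. So $Q_\theta=\sum_{m\ge0}A_\theta^mR$ converges uniformly. It is continuous on the closed strip and analytic inside. Since $0\le R\le1-\gamma$,

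$$\|Q_\theta\|_\infty\le\frac{1-\gamma}{1-\gamma/c}\le\frac87.$$

For real $\theta$, we have $Q_\theta=Q^{\pi^t}$ and $G(\pi^t)=L(1,\pi^t,Q^{\pi^t})$. Therefore

$$h(\theta)=\frac1n\sum_k\mathbb E\Big[\frac{(1+e^\theta)w_k}{1+e^\theta w_k}\big(Q_\theta(s,\nu_k)-Q_\theta(s,\beta)\big)\Big].$$

This formula extends $h$ to the strip. By (14), the fraction has modulus at most $\max\{1,w_k\}/c\le8n/7$. Hence $|h|\le3n$, and $|h-y|\le4n\le4n^2\xi$ throughout the strip. On the real line, $|h-y|\le\xi$ by (10).

The three-lines theorem says that, for a bounded function analytic in a strip and continuous on its closure, the supremum of its modulus along lines parallel to the boundary is log-convex. Applying it to each half of our strip gives

$$|h(\theta)-y|\le\xi\,(4n^2)^{|\operatorname{Im}\theta|/\varrho}.$$

On a disk of radius $\varrho/\log(4n^2)$ about any real point, the right side is at most $e\xi$. Cauchy's estimate gives $|h'|\le e\xi\log(4n^2)/\varrho\le6\xi\log(2n)/\varrho$. ∎

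### B.6 Proof of Proposition 4.6

In weight fitting, the scores are bounded by $B_p=3+u_p\le5/\tau$. In curve calibration, (13) bounds them by $B_p=3+u+w_p\le6/\tau$. So Lemma B.3 applies to each run, conditionally on the earlier parts of the data.

Take the event of Lemma B.4, and the event of Lemma B.3 for both runs and all pairs, with total failure probability $3\delta/4$. The last term in Lemma B.3 is then $O(\iota/(\tau n))$. These events do not depend on the comparator, and the rest of the proof is deterministic.

Fix $\pi$ as in the statement, and put $\zeta=\sqrt{C^\pi}\varepsilon\le1$. Then $2/n\le\varepsilon^2\le\varepsilon/\sqrt{C^\pi}\le1$. So there is a pair with

$$|y-G(\pi)|\le\frac1n,\qquad \frac{\varepsilon}{2\sqrt{C^\pi}}\le\tau\le\frac{\varepsilon}{\sqrt{C^\pi}}.$$

For this pair, each of $\tau$, $\tau C^\pi$, $\varepsilon^2/\tau$, $\iota/(\tau n)$ and $\sqrt{C^\pi/n}$ is $O(\zeta)$.

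**Step 1: weight fitting.** Fix $p$. Pointwise, $u_p$ minimizes $v(\hat g_p-f_p)+\tau v^2/2$ over $v\ge0$. By (5) and Lemma B.4,

$$\begin{aligned}
\mathbb E_p\big[\sigma\big(L(u_p,\nu_p,f)-L(u^\pi,\nu_p,f)\big)\big]&=\mathbb E[(u_p-u^\pi)(g_p-f_p)]\\
&\le\tfrac\tau2\big(C^\pi-\|u_p\|^2\big)+\varepsilon\big(\|u_p\|+\sqrt{C^\pi}\big)\\
&\le O(\zeta)-\tfrac\tau4\|u_p\|^2.
\end{aligned}$$

Let $E=\{(s,a):\pi(a|s)>n\beta(a|s)\}$. Then $\rho^\beta(E)\le1/n$, so Cauchy–Schwarz gives $\rho^\pi(E)\le\sqrt{C^\pi/n}$. Choose a policy $\pi'$ with $\min\{\pi,n\beta\}\le\pi'\le n\beta$. By the definition of $\nu_p$,

$$\mathbb E_{d^\pi}f_p(s,\nu_p)\le\mathbb E_{d^\pi}f_p(s,\pi')\le\mathbb E_{d^\pi}f_p(s,\pi)+2\rho^\pi(E).$$

Using (6) and $L(u^\pi,\pi,f)=G(\pi)$, we obtain

$$\mathbb E_p\big[\sigma\big(L(u^\pi,\nu_p,f)-y\big)\big]\le|G(\pi)-y|+2\sqrt{C^\pi/n}=O(\zeta).$$

Thus $\langle p,x(p)\rangle\le O(\zeta)-\frac\tau4\|u_p\|^2$ for every $p$. Also $2\lambda\mathbb EB_p^2\le\frac\tau6\|u_p\|^2+\frac32\tau$. The tests include both signs, so Lemma B.3 gives

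$$\max_f\Big|\frac1n\sum_kL(u_{p_k},\nu_{p_k},f)-y\Big|+\frac\tau{12n}\sum_k\|u_{p_k}\|^2=O(\zeta).$$

For the analysis only, let $\tilde\nu(\cdot|s)$ be the average of the $\nu_{p_k}(\cdot|s)$ with weights proportional to $\omega_{u_{p_k}}(s)$. Use $\beta$ where all these weights vanish. Then $\tilde\nu\le n\beta$. Since $\omega_u=\frac1n\sum_k\omega_{u_{p_k}}$, equation (6) shows that the average of $L$ above equals $L(u,\tilde\nu,f)$. By convexity of the squared norm,

$$\max_f|L(u,\tilde\nu,f)-y|+\tau\|u\|^2=O(\zeta).\tag{15}$$

**Step 2: curve calibration.** Fix a distribution $p$ on triples. By (7),

$$\langle p,x(p)\rangle=\mathbb E_p\big[\sigma\big(L(u,\nu_p,f)-y\big)\big]+\mathbb E\big[(w_p-\omega_u)\,\phi_{p,s}(w_p)\big].$$

By (6), $\omega_u\ge0$ and the definition of $\nu_p$, replacing $\nu_p$ by $\tilde\nu$ can only increase the first term. So that term is at most $O(\zeta)$ by (15).

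For the second term, fix $s$ and write $w=w_p(s)$, $\omega=\omega_u(s)$ and $\phi=\phi_{p,s}(w)$. By (8), the number $\phi+\tau w$ lies in $[0,2]$ and vanishes unless $w=\tau$. Since $\omega\ge0$,

$$(w-\omega)\phi=(w-\omega)(\phi+\tau w)+\tau w(\omega-w)\le2\tau+\tfrac\tau2(\omega^2-w^2).$$

Lemma 3.1 and (15) give $\tau\|\omega_u\|^2=O(\zeta)$. Therefore $\langle p,x(p)\rangle\le O(\zeta)-\frac\tau2\|w_p\|^2$. Also $2\lambda\mathbb EB_p^2\le\frac\tau4(9+\|u\|^2+\|w_p\|^2)$. Since $M_t$ is affine in the policy, Lemma B.3 gives

$$\max_{f,\,t\in T_\tau}|M_t(\pi^t,f)-y|+\frac\tau{4n}\sum_k\|w_k\|^2=O(\zeta).$$

Together with (15), this gives $\tau\|B\|^2=O(\zeta)$, and hence $\Xi=O(\zeta)$. ∎

### B.7 Proof of Theorem 4.7

Work on the event of Proposition 4.4. Let $y$ and $\xi$ belong to the selected pair. Note that $\kappa\ge1$.

**Part (a).** Let $i<N$, and write $t=t_i$ and $t'=t_{i+1}$. The step was taken, so $(1-t')y\ge4\kappa\xi$. In particular, $y\ge4\xi>0$. We claim that

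$$G(\pi_{i+1})-G(\pi_i)\ge(t'-t)\,y/2.\tag{16}$$

For $i=1$, this follows from $G(\pi_1)=0$ and $G(\pi_2)\ge t_2(y-\xi)$.

For $i\ge2$, let $\theta$ and $\theta'=\theta+\alpha/2$ correspond to $t$ and $t'$. By (10) and Proposition 4.5,

$$|h(\theta')-h(\theta)|\le\min\Big\{2\xi,\ \frac\alpha2\cdot\frac{6\log(2n)}{\sqrt{1-\gamma}}\,\xi\Big\}=\frac\alpha2\kappa\xi.$$

Also $t'-t=t(1-t')(e^{\alpha/2}-1)\ge t(1-t')\alpha/2$. Hence

$$\begin{aligned}
G(\pi_{i+1})-G(\pi_i)&=(t'-t)h(\theta')+t\big(h(\theta')-h(\theta)\big)\\
&\ge(t'-t)\Big(y-\xi-\frac{\kappa\xi}{1-t'}\Big)\ \ge\ (t'-t)\frac y2.
\end{aligned}$$

This proves (16). Summing (16) gives $G(\pi_N)>0$, and (10) gives $G(\pi_N)\le y+\xi\le5y/4$. So $y/2\ge\frac25G(\pi_N)>0$, which proves (a).

**Part (b).** Work also on the event of Proposition 4.6. The total failure probability is at most $\delta$.

The stopping rule gives $(1-t_{N+1})y<4\kappa\xi$. Since $\alpha\le1$, the schedule gives $1-t_N\le2(1-t_{N+1})$, including when $N=1$. Therefore

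$$G(\pi_N)\ge t_N(y-\xi)\ge y-9\kappa\xi.$$

Fix $\pi\in\Pi$. If $G(\pi)<0$, the claim follows from $G(\pi_N)\ge0$. If $\sqrt{C^\pi}\varepsilon>1$, it follows from $G(\pi)-G(\pi_N)\le1$.

Otherwise, Propositions 4.4 and 4.6 provide a pair with target at least $G(\pi)-1/n$ and certificate $O(\sqrt{C^\pi}\varepsilon)$. The selected pair maximizes $y-9\kappa\xi$, so

$$G(\pi_N)\ge G(\pi)-O\big(\kappa\sqrt{C^\pi}\varepsilon\big).$$

Dividing by $1-\gamma$ and restoring the scale $V_{\max}$ completes the proof. ∎
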